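# Which Interaction Order Does the Marginal Likelihood Select in Kernel-Based Nonlinear System Identification?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fading-memory mixture of Gaussian kernels of Pillonetto, Quang and Chiuso contains an integer $p$, the number of consecutive lags allowed to interact, which is chosen by marginal likelihood. We ask whether the chosen value converges to the interaction order of the system, and answer the question for nonlinear finite impulse response systems with bounded white input. The estimator is consistent for every bounded system that has some fractional smoothness and is not a polynomial, whether it is discontinuous or entire. For a polynomial, the optimized criterion equals its oracle value plus $\frac12\kappa_p\log N+O_P(1)$, where $\kappa_p$ is the value of an explicit linear program. This penalty can decrease when the model is enlarged. For a linear system the selected order converges to the memory length instead of one, and at every true order some nonlinear polynomials are misjudged. Errors are possible only when the degree is at most a linear function of the true order. Bounding the kernel width removes them.**

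***Index Terms*—Empirical Bayes, flat limit, Gaussian processes, marginal likelihood, nonlinear system identification, order selection.**

## I. Introduction

Kernel-based identification replaces most of the discrete choices of the parametric approach with the tuning of a few hyperparameters [1], [2]. The nonlinear estimator of [1] retains one discrete choice. Its prior is a sum of Gaussian random fields with exponentially decaying variances, each acting on $p$ consecutive lags. The integer $p$ is selected, together with the other hyperparameters, by maximizing the marginal likelihood. The outcome is then read as a property of the system: in [1, Sec. VII-B], $\hat p=1$ is taken as evidence that the nonlinearities are additive. Orders of interaction are learned in a similar way in [3]–[5].

Available theory does not justify this reading. Hyperparameter asymptotics are known for linear models of fixed dimension [6]. For the Gaussian kernel there are adaptive estimation rates [7], likelihood asymptotics when the truth is drawn from the prior [8], and results for deterministic functions observed without noise [9], [10].

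The closest selection result we know is due to Jiang and Tokdar [11]. They prove that a hierarchical Gaussian-kernel prior finds the $d_0$ active variables of a regression function, under a Gaussian design of growing dimension. The function must have Sobolev smoothness above $d_0/2$. It must also satisfy a polynomial *lower* bound on a Fourier transform, so that a superfluous variable slows the rate of convergence. In addition, the kernel width is bounded above. These conditions exclude relays, and also the sinusoidal and polynomial examples of [1].

It is also known that very wide Gaussian kernels behave like polynomial models [12], [13], and that this flat limit can be competitive in likelihood [13], [14]. To our knowledge, its effect on order selection as the sample grows has not been determined.

Here we find what $\hat p$ estimates for nonlinear finite impulse response (NFIR) systems. The dividing line is whether the system is a polynomial. If it is not, $\hat p$ is consistent. The proof does not compare rates: it turns any fitted model of excessive order into a model of the correct order with larger marginal likelihood. If the system is a polynomial, we compute the optimized criterion up to a bounded error. The fading weights then create an incentive to enlarge $p$, which makes the estimator inconsistent on systems as simple as $y_t=u_{t-1}^2+u_{t-2}^2+e_t$.

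Section II states the problem. Sections III and IV treat non-polynomial and polynomial systems. Section V gives two variants that have no exceptions, Section VI works out examples, and Section VII concludes. All proofs are in the Appendix.

### Notation

Let $X=[0,1]^n$, with $n$ fixed. For $W\subset\{1,\dots,n\}$, $x_W$ is the corresponding subvector of $x$. A *window* is a set of consecutive indices. For a multi-index $a$, $|a|$ is its degree; otherwise $|\cdot|$ is the Euclidean norm. We write $G_\sigma(x,z)=\exp(-|x-z|^2/\sigma^2)$, and $\|\cdot\|_\sigma$ for the norm of its reproducing kernel Hilbert space (RKHS). The RKHS of a kernel $K$ is $\mathcal H_K$, with norm $\|\cdot\|_K$.

Positive constants $c,C$ may change from line to line. They depend on $n$, the system and the laws of input and noise, but not on the hyperparameters or the sample size $N$, which is taken large. The symbol $\asymp$ denotes equality up to such constants. "With high probability" means with probability tending to one.

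## II. Problem Statement

We observe the inputs and outputs of

$$y_t=F(u^t)+e_t,\qquad u^t=(u_{t-1},\dots,u_{t-n}),\qquad t=1,\dots,N. \tag{1}$$

*Assumption 1:* The $u_t$ are i.i.d. with a law $\mu$ on $[0,1]$ whose density lies between two positive constants. The $e_t$ are i.i.d. $\mathcal N(0,\eta_0^2)$, independent of the input, with $\eta_0>0$ unknown.

*Assumption 2:* $F$ is bounded and not almost everywhere constant. Extended by zero outside $X$, it satisfies $\|F(\cdot+h)-F\|_{L^2(\mathbb R^n)}\le C|h|^\gamma$ for some $\gamma\in(0,1/2]$.

Both assumptions hold throughout. Any compact interval can replace $[0,1]$ by an affine change of variable. Assumption 2 admits Hölder functions of any exponent and bounded functions of bounded variation.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu^{\otimes n})$. We put $\langle f,g\rangle_N=\sum_t f(u^t)g(u^t)$, and use the same notation for the vectors $\mathbf y=(y_t)$ and $\mathbf e=(e_t)$.

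Let $W_j=\{j+1,\dots,j+p\}$, and let $\mathcal A_p$ be the space of sums $\sum_{j=0}^{n-p}f_j(x_{W_j})$ of square integrable functions. The *interaction order* of the system is

$$p_0=\min\{p: F\in\mathcal A_p\}.$$

The prior covariance implemented in [1, eq. (33)] is $\eta^2K$, where $\eta^2$ is the postulated noise variance and

$$K(x,z)=\tau\sum_{j=0}^{n-p}\alpha^jG_\sigma(x_{W_j},z_{W_j}). \tag{2}$$

In the notation of [1], $\alpha=e^{-\lambda_2}$ and $\tau=\lambda_1e^{-\lambda_2}/\eta^2$. With $\mathbf K=[K(u^t,u^{t'})]$, let $J_p$ be minus the logarithm of the $\mathcal N(0,\eta^2(I+\mathbf K))$ density at $\mathbf y$. Let $J_p^*$ be its infimum over

$$\eta>0,\qquad\sigma>0,\qquad0<\alpha<1,\qquad0<\tau\le N^{\log N}. \tag{3}$$

The estimator $\hat p$ is any minimizer of $J_p^*$ over $1\le p\le n$. The question is whether $\hat p\to p_0$ in probability.

*Remark 1:* The bound on $\tau$ is the only restriction added to the search in [1]. It is a floor on the relative noise variance, and it vanishes faster than any power of $N$. The values of $\tau$ responsible for the errors in Section IV grow only polynomially.

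We call $(p,\tau,\alpha,\sigma)$ satisfying (3) a *configuration*. Let $J^\circ=\frac N2\log(2\pi\|\mathbf e\|_N^2/N)+\frac N2$ be the criterion of an oracle that knows $F$ and fits only the noise variance. Minimizing over $\eta$ gives the *score*

$$S:=2\big(\min_\eta J_p-J^\circ\big)=N\log\frac{Q}{\|\mathbf e\|_N^2}+L, \tag{4}$$

where $L=\log\det(I+\mathbf K)$ and

$$Q=\mathbf y^T(I+\mathbf K)^{-1}\mathbf y=\min_{g\in\mathcal H_K}\big\{\|\mathbf y-g\|_N^2+\|g\|_K^2\big\}. \tag{5}$$

The minimizer $\hat g$ in (5) is the identified model.

## III. Systems That Are Not Polynomials

### A. Reducing the Order of a Fitted Model

Given a configuration, put

$$\Lambda=\log N+\log\max(\tau,1),\qquad\rho=\sigma\sqrt\Lambda,\qquad C_0=4n+20.$$

Let $M$ be the least of $1,2,4,\dots$ with $M\rho\ge4$, and let $k=\lceil C_0\Lambda/\log(M\rho)\rceil$. The *resolution* of the configuration is $D=Mk$. If $M>1$, then $4\le M\rho<8$ and $k\asymp\Lambda$. Hence, in all cases,

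$$D\asymp1+\frac{\Lambda}{\log(1+\rho)}. \tag{6}$$

The resolution counts the degrees of freedom that the kernel uses along each lag.

Set $\delta=\gamma/(4n)$, and call a configuration *competitive* if $S\le2N^{1-\delta}$. We show in the Appendix that a score below $N^{1-\delta}$ is attainable, and that competitive configurations have $L\asymp D^p\Lambda$.

*Proposition 1:* There are constants $D_0,c>0$ for which the following holds with high probability. For every competitive configuration with $p>p_0$ and $D\ge D_0$, there is a configuration of order $p_0$, with width $\sigma'\le\sigma$, whose score satisfies

$$S'\le S-cD^p\Lambda.$$

The part of $F$ that the model leaves unexplained may contribute far more than $D^p\Lambda$ to the score. Estimating the two scores up to constant factors would therefore not suffice. The proof projects $\hat g$ onto $\mathcal A_{p_0}$, so that this contribution cancels.

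### B. Consistency

A kernel of bounded resolution can fit only polynomials of bounded degree. Together with Proposition 1, this gives the first main result.

*Theorem 1:* Suppose that $F$ is not almost everywhere equal to a polynomial. Then, for every $p\ne p_0$,

$$\frac{J_p^*-J_{p_0}^*}{\log N}\to\infty\quad\text{in probability}.$$

In particular, $\hat p=p_0$ with high probability.

## IV. Polynomial Systems

### A. The Exact Penalty

Now let $F=\sum_aF_ax^a$ be a polynomial. Let $\mathcal M_p$ be the set of multi-indices, including $0$, whose support lies in a window of length $p$. Then $p\ge p_0$ exactly when all monomials of $F$ belong to $\mathcal M_p$. Let $m(a)$ be the largest index in the support of $a$, with $m(0)=0$. The first term of (2) that contains $x^a$ has index $j_p(a)=(m(a)-p)_+$.

For $p\ge p_0$, define

$$\begin{aligned}\kappa_p=\min_{A,b,s\ge0}\ &\sum_{a\in\mathcal M_p}\big(A-b\,j_p(a)-s|a|\big)_+\\ \text{subject to }\ &A-b\,j_p(a)-s|a|\ge1\quad\text{whenever }F_a\ne0.\end{aligned} \tag{7}$$

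On a sublevel set of (7), $A$ and $s$ are bounded and $s$ stays away from zero. One may also take $b\le A$. Thus only finitely many terms matter, the minimum is attained, and (7) is equivalent to a linear program.

*Theorem 2:* If $F$ is a polynomial, then for every $p\ge p_0$,

$$J_p^*=J^\circ+\frac{\kappa_p}{2}\log N+O_P(1).$$

With high probability, $\hat p\ge p_0$ and $\hat p$ minimizes $\kappa_p$.

The variables in (7) are the exponents in $N\tau=N^A$, $\alpha=N^{-b}$ and $\sigma^2=N^s$. The constraints keep the prior variances of the monomials of $F$ from vanishing. The objective charges for every monomial whose prior variance exceeds $1/N$, whether or not it occurs in $F$.

Unlike the coefficient in BIC, $\kappa_p$ need not be an integer. Fractional coefficients also occur in singular models [15]. Here they arise because three hyperparameters must set the variances of all the monomials.

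### B. When the Selected Order Is Wrong

Enlarging $p$ adds monomials to (7). It also lowers the indices $j_p(a)$, because the first $p$ lags share the largest weight. The second effect can prevail. We call the largest lag on which $F$ depends its *memory*.

*Theorem 3:* Let $F$ be a polynomial of degree $d$ and memory $m$. Each of the following conclusions holds with high probability.

(a) If $d=1$ and $m<n$, then $\hat p=m$, although $p_0=1$.

(b) Suppose that $m=p_0+1<n$, that $d\le p_0+1$, and that some monomial of $F$ of degree $d$ contains $x_m$. Then $\hat p=p_0+1$.

(c) If $d\ge4p_0+9$, then $\hat p=p_0$, whatever the values of $m$ and $n$.

Part (b) applies to $F=x_2x_{q+1}^q$, which has $p_0=q$, for every $q\ge1$ and $n\ge q+2$. Hence the largest degree at which a system of order $q$ can be misjudged lies between $q+1$ and $4q+8$.

## V. Two Variants Without Exceptions

The errors in Theorem 3 involve both very wide kernels and the coupling of $p$ with the fading weights. They disappear if either feature is removed.

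*Theorem 4:* Let $F$ be any system satisfying Assumption 2.

(a) Add to (3) the constraint $\sigma\le\bar\sigma_N$, where $1\le\bar\sigma_N=N^{o(1)}$. Then $\hat p=p_0$ with high probability.

(b) Replace (2) by the single kernel $\tau G_\sigma(x_W,z_W)$. Maximize the marginal likelihood over nonempty $W\subset\{1,\dots,n\}$ and over $\eta,\sigma,\tau$ as in (3). With high probability, the selected set is the set $W_*$ of variables on which $F$ depends. The same holds for i.i.d. regressors with law $\mu^{\otimes n}$.

Part (b) is an empirical Bayes counterpart of [11]. It is limited to fixed dimension and bounded regressors. In return it needs no upper limit on the smoothness of $F$, an arbitrarily small lower limit, and no bound on the width.

## VI. Examples

We take $n=20$, as in [1, Sec. VII-A], and an input satisfying Assumption 1.

### A. A Nearly Linear System

Let $F=x_1+\dots+x_{10}+\varepsilon\sin x_1$, so that $p_0=1$. Theorem 1 gives $\hat p\to1$ for every fixed $\varepsilon\ne0$. Theorem 3(a) gives $\hat p\to10$ for $\varepsilon=0$.

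### B. A Quadratic Hammerstein System

Let $F=x_1^2+x_2^2$, so that again $p_0=1$. Formula (19) below gives $\kappa_2=10$.

For $p=1$, the point $(A,b,s)=(\frac52,\frac12,\frac12)$ is feasible and costs $25/2$. To see that it is optimal, add the expressions $A-bj_1(a)-s|a|$ for

$$1,\ x_1,\ x_1^2,\ x_1^3,\ x_1^4,\ x_2,\ x_2^2,\ x_2^3,\ x_3,\ x_3^2,\ x_3^3,\ x_4,$$

and half of the expression for $x_2^4$. The total is a lower bound for the objective, and it equals $\frac{25}2(A-b-2s)\ge\frac{25}2$.

Thus $\kappa_1=25/2$. The marginal likelihood favors a nonexistent interaction by a factor of order $N^{5/4}$.

### C. A Benchmark

System (6) in [1, Table I] is a cubic with $p_0=3$. Its only cubic term is $x_3^3$, its quadratic terms involve lags up to 4, and its linear terms involve lags up to 7. For $p=3$, the point $(4,\frac12,1)$ is feasible and costs $54.5$. For $p\ge4$, (19) gives $\kappa_p\ge56$. The order of this system is therefore recovered.

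## VII. Conclusion

For NFIR systems with bounded white input, the order selected with the kernel of [1] can be trusted asymptotically unless the system is a polynomial of low degree. For polynomials it minimizes the value of (7), and it may measure memory rather than interaction. A bound on the kernel width restores consistency.

The results concern global optima over (3), with $n$ fixed. They do not cover output feedback, correlated or unbounded inputs, or the additional linear kernel of [1, Sec. III-C]. Theorem 2 also leaves ties between values of $\kappa_p$ unresolved.

## Appendix

The score does not change when $\mathbf y$ is rescaled, so we take $\eta_0=1$. Put $\epsilon=\delta/10$, and call a configuration *regular* if $\sigma^p\ge N^{-1+\epsilon}$. By (3), $k\le C\log^2N$. Hence regular configurations satisfy

$$(Dk)^p\le N^{1-\epsilon+o(1)}. \tag{8}$$

*The Gaussian RKHS.* Let $\psi_a(x)=x^ae^{-|x|^2}$. The functions $(2^{|a|}/a!)^{1/2}\psi_a(x/\sigma)$ form an orthonormal basis of the RKHS of $G_\sigma$ on $\mathbb R^p$; see [16] or [1, Th. 2]. By Cauchy–Schwarz, its elements are entire and

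$$|g(z)|\le\|g\|_\sigma\exp(2|\operatorname{Im}z|^2/\sigma^2). \tag{9}$$

Let $\varphi_\sigma(x)=(\pi\sigma^2)^{-p/2}e^{-|x|^2/\sigma^2}$. The integral operator with kernel $G_\sigma$ has norm $(\pi\sigma^2)^{p/2}$ on $L^2(\mathbb R^p)$. Therefore

$$\|g\|_{L^2(\mathbb R^p)}^2\le C\sigma^p\|g\|_\sigma^2,\qquad\|\varphi_\sigma*f\|_\sigma^2\le C\sigma^{-p}\|f\|_{L^2(\mathbb R^p)}^2. \tag{10}$$

By [17], $\|g\|_K^2$ is the minimum of $\sum_j\|g_j\|_\sigma^2/(\tau\alpha^j)$ over decompositions $g=\sum_jg_j(x_{W_j})$. The minimizing decomposition is linear in $g$.

*The projection.* Let $g=\sum_Bg_B$ be the orthogonal Hoeffding decomposition [18] under $\mu^{\otimes n}$, where $g_B$ depends on $x_B$ and is centered in each of these variables. Then $g\in\mathcal A_p$ exactly when $g_B=0$ for every $B$ not contained in a window of length $p$. In particular, $\mathcal A_p$ is closed. The orthogonal projection $\Pi$ onto $\mathcal A_{p_0}$ is a fixed linear combination of the operators $\mathbb E[\,\cdot\mid x_B]$, with $B$ inside a window of length $p_0$. It is therefore bounded in the supremum norm.

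*Piecewise polynomials.* Divide $[0,1]$ into $M$ equal intervals, and $X$ into the corresponding cells. The univariate piecewise polynomials of degree below $k$ form a space of dimension $D$. Choose an orthonormal basis of it in $L^2(\mu)$ that contains $1$. By comparison with Legendre polynomials, the squares of the basis functions sum to at most $CMk^2=CDk$.

Let $V=V(p,M,k)$ be spanned by the products $v_i$ of these functions, one for each coordinate, whose nonconstant factors lie in a window of length $p$. The $v_i$ are orthonormal, and $\Pi$ fixes or annihilates each of them. Thus

$$\dim V\le nD^p,\qquad\sum_iv_i(x)^2\le C(Dk)^p,\qquad\Pi V\subset V\subset\mathcal A_p. \tag{11}$$

### Preliminary Lemmas

The first lemma uses local Taylor approximation, as in the entropy bound of [7].

*Lemma 1:* For every configuration there is a linear map $g\mapsto\tilde g$ from $\mathcal H_K$ to $V$ with the following property. The polynomial that represents $\tilde g$ on a cell differs from $g$ by at most $N^{-9}\|g\|_K$ on the complex polydisc of radius $\sqrt{\rho/M}$ about the center of the cell. In particular, $|g-\tilde g|\le N^{-9}\|g\|_K$ on $X$.

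*Proof:* By (9), each $g_j$ is bounded by $e^{(2n+1/2)\Lambda}\|g\|_K$ on every polydisc of radius $\rho$ with real center. On each cell, expand $g_j$ about the center and keep the terms of degree below $k$ in every variable. The ratio of the two radii is $(M\rho)^{-1/2}\le1/2$. By Cauchy's estimates, the total remainder is at most

$$Ce^{(2n+1/2)\Lambda}(M\rho)^{-k/2}\|g\|_K\le Ce^{-9.5\Lambda}\|g\|_K.$$

The smaller polydisc contains the cell because $\sqrt{\rho/M}\ge2/M$. ■

*Lemma 2:* There is a random variable $0\le\omega=O_P(1)$ such that the following holds with high probability. For all regular configurations, all $v\in V$ and all $w\in V+\mathbb RF$,

$$|N^{-1}\langle w,v\rangle_N-\langle w,v\rangle|\le\zeta\|w\|\|v\|,\qquad\zeta^2:=\frac{D^p(\log N)^{2n+5}}{N}, \tag{12}$$

$$\langle\mathbf e,w\rangle_N^2\le C(D^p+\omega)\|w\|_N^2. \tag{13}$$

*Proof:* There are $O(\log^3N)$ spaces $V$ to consider, and $\zeta\le N^{-\epsilon/3}$ by (8). Within each residue class of $t$ modulo $n$, the regressors are i.i.d.

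As in [19], we use the matrix Chernoff bound [20]. For $N'$ i.i.d. vectors in $\mathbb R^{d'}$ with second moment $I$ and squared norm at most $H$, the empirical second moment is within $\theta\le1$ of $I$ in operator norm, except with probability at most $2d'e^{-N'\theta^2/(3H)}$. By (11), this proves (12) for $w\in V$, with $\zeta/2$ in place of $\zeta$.

Let $F^\perp$ be the component of $F$ orthogonal to $V$. Again by (11),

$$\mathbb E\sum_i\big(N^{-1}\langle F^\perp,v_i\rangle_N\big)^2\le C(Dk)^p\|F^\perp\|^2/N.$$

Markov's inequality gives (12) for $w=F^\perp$, with $\zeta/2$, except with probability $O(\log^{-5}N)$ for each space. The two cases together give (12).

Given the inputs, let $P_V$ be the projection of $\mathbb R^N$ onto the sampled values of $V+\mathbb RF$. Then $|P_V\mathbf e|^2$ is chi-square with at most $d_V=nD^p+1$ degrees of freedom. Put $\omega=\max_V(|P_V\mathbf e|^2-4d_V)_+$. Then (13) holds, and

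$$\mathbb Ee^{\omega/4}\le1+\sum_{p,M,k}(\sqrt2/e)^{d_V}\le C.\qquad■$$

From now on we work on the event of Lemma 2, intersected with the following events of high probability: $\omega\le\sqrt{\log N}$, $\|\mathbf y\|_N^2\asymp N$, and $N^{-1}\|\mathbf e\|_N^2$ and $N^{-1}\|F\|_N^2$ lie within $N^{-1/3}$ of their means.

*Lemma 3:* Every configuration has $L\le CD^p\Lambda$. If it is regular and $T:=N\tau\min(1,\sigma)^p\ge N^{\epsilon/3}$, then $L\ge cD^p\Lambda$.

*Proof:* The eigenvalues of $\mathbf K$ are the squared singular values of the sampling map $\mathcal H_K\to\mathbb R^N$. They are at most $nN\tau$. By Lemma 1, all but $nD^p$ of them are at most $N^{-17}$. This proves the upper bound.

For the lower bound, regularity gives $T\ge\tau$. Hence $\log T\ge c_1\Lambda$ for a constant $c_1>0$. Fix $\rho_0\ge2$ with $2n/\rho_0^2\le c_1/4$. Put $k_1=\lfloor c_2\Lambda/\log(1+\rho)\rfloor$, where $c_2$ is a sufficiently small constant. We construct a space of functions of $x_{W_0}$, of dimension at least $(k_1+1)^p\ge cD^p$, on which

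$$\|g\|_\sigma^2\le C\min(1,\sigma)^{-p}\,T^{1/2}\|g\|^2. \tag{14}$$

If $\rho\ge\rho_0$, take $g=e^{-|x|^2/\sigma^2}P(x)$, where $P=\sum P_ax^a$ has degree at most $k_1\le\Lambda$ in each variable. Then

$$\|g\|_\sigma^2=\sum_aP_a^2\,a!\,(\sigma^2/2)^{|a|}\le\rho^{2pk_1}\sum_aP_a^2.$$

Expansion in Legendre polynomials gives $\sum P_a^2\le C^{k_1+1}\|P\|^2$. Moreover, $\|P\|^2\le e^{2p\Lambda/\rho_0^2}\|g\|^2\le T^{1/4}\|g\|^2$. For small $c_2$, (14) follows.

If $\rho<\rho_0$, let $f=\sum f_ae^{2\pi ia\cdot x}$ be a real trigonometric polynomial with frequencies $a\in\{-k_1,\dots,k_1\}^p$. Obtain $f^\sharp$ by multiplying $f_a$ by $\exp(\pi^2\sigma^2a\cdot a)$, a factor of at most $e^{Cc_2^2\Lambda}$. Then $\varphi_\sigma*f^\sharp=f$. Set

$$g=\varphi_\sigma*\big(f^\sharp1_{[-\rho_0,1+\rho_0]^p}\big).$$

Since $\rho_0^2/\sigma^2\ge\Lambda$ and $(2k_1+1)^p\le N$, on $[0,1]^p$ we have

$$|g-f|\le Ce^{-\Lambda}N^{1/2}e^{Cc_2^2\Lambda}\|f\|\le\|f\|/2.$$

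Thus $f\mapsto g$ is injective, and (10) gives (14) for small $c_2$.

On the space so constructed, $\|g\|_K^2\le\|g\|_\sigma^2/\tau\le CNT^{-1/2}\|g\|^2$. Lemma 1 and (12) give $\|g\|_N^2\ge N\|g\|^2/2\ge cT^{1/2}\|g\|_K^2$. So at least $cD^p$ eigenvalues of $\mathbf K$ are at least $cT^{1/2}$, which proves the lower bound. ■

A very narrow kernel imitates white noise, and its cost in $L$ can be offset by a smaller $\eta$. This case needs a separate argument. We use the standard control of likelihood ratios by the Hellinger affinity; see, e.g., [21].

*Lemma 4:* With high probability, every competitive configuration is regular.

*Proof:* Fix $p$ and let $\sigma_*^p=N^{-1+\epsilon}$. Call $t,t'$ *neighbors* if $|u^t_{W_j}-u^{t'}_{W_j}|\le\sigma_*\log N$ for some $j$. With high probability, input samples at distinct times differ by at least $N^{-3}$, and every $t$ has at most $N^{2\epsilon}$ neighbors. The second fact follows from the binomial Chernoff bound in each residue class. We condition on such inputs.

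Consider the matrices $\Sigma=\eta^2(I+\mathbf K)$ with $\sigma<\sigma_*$ and $e^{-2\log^2N}\le\eta^2\le N$. This range contains the optimal value $\eta^2=Q/N$. Let $\mathbf F=(F(u^t))$, and let $R(\Sigma)$ be the ratio of the $\mathcal N(0,\Sigma)$ and $\mathcal N(\mathbf F,I)$ densities at $\mathbf y$. At the optimal $\eta$, we have $-2\log R\le S$. If $\lambda_i$ are the eigenvalues of $\Sigma$, then $\mathbb E\sqrt R=e^{-\Psi}$, where

$$\Psi=\frac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}+\frac14\mathbf F^T(I+\Sigma)^{-1}\mathbf F.$$

We claim that $\Psi\ge N^{1-\delta}$. Suppose not. Then $\sum_i\min\{(\lambda_i-1)^2,1\}\le CN^{1-\delta}$. Let $\bar\lambda$ be the common diagonal entry of $\Sigma$. All entries lie in $[0,\bar\lambda]$, and those between non-neighbors are at most $\bar\lambda e^{-\log^2N}$. Hence $\lambda_i\le2N^{2\epsilon}\bar\lambda$. Taking the trace,

$$N\bar\lambda\le2N+CN^{1-\delta+2\epsilon}\bar\lambda.$$

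So $\bar\lambda\le3$, and the Frobenius norm satisfies $\|\Sigma-I\|_{\rm Fr}^2\le CN^{1-\delta+4\epsilon}$. Cauchy–Schwarz over the neighboring pairs gives

$$\sum_{t,t'}\Sigma_{tt'}\le3N+N^{1/2+\epsilon}\|\Sigma-I\|_{\rm Fr}+1\le4N.$$

As $F$ is bounded, $\mathbf F^T(I+\Sigma)\mathbf F\le CN$. Therefore $\mathbf F^T(I+\Sigma)^{-1}\mathbf F\ge|\mathbf F|^4/(CN)\ge cN$, a contradiction. This proves the claim.

Because the inputs are separated, $\Sigma$ is Lipschitz in $(\eta^2,\tau,\alpha,\sigma)$ with constant $e^{C\log^2N}$. The parameter box has diameter at most $e^{C\log^2N}$, and $\Sigma\succeq e^{-2\log^2N}I$. So there is a subfamily of size $e^{C\log^2N}$, depending only on the inputs, in which every $\Sigma$ has a representative $\Sigma'$ with

$$(1-1/N)\Sigma\preceq\Sigma'\preceq(1+1/N)\Sigma.$$

At the optimal $\eta$ we have $\mathbf y^T\Sigma^{-1}\mathbf y=N$, so passing to $\Sigma'$ changes $\log R$ by $O(1)$. A competitive configuration would thus give $R(\Sigma')\ge c\exp(-N^{1-\delta})$. By Markov's inequality and a union bound, this has probability at most $\exp(C\log^2N-N^{1-\delta}/2)$. ■

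The Gaussian RKHS contains no nonzero constants [1, Th. 3]. Consequently, $\Pi\hat g$ need not belong to the RKHS of order $p_0$. The next lemma supplies an approximation that does. Let

$$U_r=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])\le r\}.$$

*Lemma 5:* Let $f$ be entire on $\mathbb C^n$, real on $\mathbb R^n$, and bounded by $H$ on $U_r^n$. Let $K'$ be the kernel (2) with parameters $(p_0,\tau',\frac12,\sigma')$. Then some $g'\in\mathcal H_{K'}$ satisfies

$$\sup_X|g'-\Pi f|\le CHe^{-r^2/\sigma'^2},\qquad\|g'\|_{K'}\le\frac{CH}{\sqrt{\tau'}}\Big(\frac{r+r^2}{\sigma'^2}\Big)^{p_0}.$$

*Proof:* Write $q=p_0$. Each conditional expectation that makes up $\Pi f$ is an entire function $h$ of the $q$ variables of one window, bounded by $H$ on $U_r^q$. For real $x$, define

$$g(x)=\operatorname{Re}\int_{U_r^q}h(z)\,(\pi\sigma'^2)^{-q}e^{-|z-x|^2/\sigma'^2}\,dz,$$

where $dz$ is Lebesgue measure on $\mathbb C^q$. The exponential equals $e^{-|\operatorname{Im}z|^2/\sigma'^2}G_{\sigma'}(x,\operatorname{Re}z)$, which has RKHS norm at most one. The area of $U_r$ is at most $\pi(r+r^2)$. Hence $\|g\|_{\sigma'}\le H((r+r^2)/\sigma'^2)^q$.

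For $x\in[0,1]^q$, the polydisc of radius $r$ about $x$ lies in $U_r^q$ and has Gaussian mass $(1-e^{-r^2/\sigma'^2})^q$. By the mean value property, its contribution to the integral is this mass times $h(x)$. Thus $|g(x)-h(x)|\le2qHe^{-r^2/\sigma'^2}$. Summing over the terms of $\Pi f$ proves the lemma. ■

*Lemma 6:* With high probability, the following statements hold.

(i) Some configuration of order $p_0$, with width at most one, has $S\le N^{1-\delta}$.

(ii) For every regular configuration and $g\in\mathcal H_K$, put $\mathcal B(g)=\|F-g\|_N^2+\|g\|_K^2$. Then

$$\Big|\,\|\mathbf y-g\|_N^2+\|g\|_K^2-\|\mathbf e\|_N^2-\mathcal B(g)\Big|\le\tfrac12\mathcal B(g)+C(D^p+\omega). \tag{15}$$

(iii) For every competitive configuration, let $\tilde g\in V$ be the approximation of $\hat g$ from Lemma 1. Then

$$Q\asymp N,\qquad\|\hat g\|_K^2\le N,\qquad\|F-\tilde g\|^2\le CN^{-\epsilon/3},\qquad L\ge cD^p\Lambda,\qquad p\ge p_0.$$

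*Proof:* (i) Let $r=N^{-1/(4n)}$, and let $f=\varphi_r*F$ in $n$ variables. Then $f$ is entire, $|f|\le C$ on $U_r^n$, and $\|F-f\|\le Cr^\gamma=CN^{-\delta}$. Apply Lemma 5 with $\sigma'=r/\log N$ and $\tau'=N$. Since $\Pi F=F$, we obtain a deterministic $g'$ with $\|g'\|_{K'}\le1$ and $\|F-g'\|\le CN^{-\delta}$. Thus $Q\le\|\mathbf e\|_N^2+O_P(N^{1-2\delta})$. By (6) and Lemma 3, $L\le N^{1/4+o(1)}$. Now use (4).

(ii) The left side of (15) is $2|\langle\mathbf e,F-g\rangle_N|$. Replace $g$ by its approximation from Lemma 1 and apply (13). The result is at most $C\sqrt{(D^p+\omega)\mathcal B(g)}$, which gives (15).

(iii) The configuration is regular by Lemma 4. Since $L\ge0$, (4) gives $Q\le\|\mathbf e\|_N^2+CN^{1-\delta}$. By (8) and (15), $Q\asymp N$ and $\mathcal B(\hat g)\le N^{1-\epsilon/2}$. Expanding the square and using (12),

$$\|F-\tilde g\|^2\le N^{-1}\|F-\tilde g\|_N^2+CN^{-\epsilon/3}(1+\|\tilde g\|^2).$$

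As $\|\tilde g\|\le\|F\|+\|F-\tilde g\|$, we get $\|F-\tilde g\|^2\le CN^{-\epsilon/3}$. Since $\tilde g$ lies in the closed space $\mathcal A_p$, this forces $p\ge p_0$.

It also forces $\|\hat g\|\ge c$. By (9) and (10),

$$c\le\|\hat g\|^2\le C\tau\min(1,\sigma)^p\|\hat g\|_K^2\le CTN^{-\epsilon/2}.$$

So $T\ge N^{\epsilon/3}$, and Lemma 3 gives the bound on $L$. ■

### Proof of Proposition 1

*Step 1: the projection preserves the fit.* Let $\tilde g$ be as in Lemma 6(iii). Put

$$h=\tilde g-\Pi\tilde g,\qquad w=F-\Pi\tilde g=\Pi(F-\tilde g).$$

Then $h\in V$, $w\in V+\mathbb RF$, $\langle w,h\rangle=0$ and $\|w\|^2\le CN^{-\epsilon/3}$. By (12),

$$\langle w,h\rangle_N^2\le2N\zeta^2\|w\|^2\|h\|_N^2\le D^p\|h\|_N^2.$$

Together with (13), this gives

$$\|\mathbf y-\Pi\tilde g\|_N^2-\|\mathbf y-\tilde g\|_N^2=2\langle\mathbf e+w,h\rangle_N-\|h\|_N^2\le C(D^p+\omega). \tag{16}$$

*Step 2: a bound for $\hat g$ near $X$.* Since $\|\tilde g\|\le C$, (8) and (11) give $|\tilde g|\le N^{1/2}$ on $X$. Define $r>0$ by

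$$1+2\sqrt{Mr}=(M\rho)^{1/(8nC_0)}.$$

Then $c\le Mr\le\sqrt{M\rho}/4$, and in particular $r\le\rho$. Also $\log(1+r)\ge c\log(1+\rho)$. Indeed, if $M>1$, both $r$ and $\rho$ are of order $1/M$. If $M=1$, then $\rho\ge4$ and $r\ge c\rho^{1/(4nC_0)}$.

By Bernstein's ellipse inequality, a polynomial of degree below $k$ that is bounded by one on an interval of length $1/M$ is bounded by $(1+2\sqrt{Mr})^{2(k-1)}$ within complex distance $r$ of that interval. Every point of $U_r^n$ is, in each coordinate, within $r$ of some cell. Since $1/(2M)+r\le\sqrt{\rho/M}$, the point lies in the polydisc of Lemma 1 for that cell. Applying the inequality in each variable, and using $(k-1)\log(M\rho)\le C_0\Lambda$, we obtain

$$\sup_{U_r^n}|\hat g|\le N^{1/2}e^{\Lambda/4}+1\le Ne^{\Lambda/4}.$$

*Step 3: the new configuration.* Take

$$\sigma'=\frac r{3\sqrt\Lambda}\le\sigma,\qquad\tau'=N^{2n+2}e^{\Lambda/2},\qquad\alpha'=\frac12.$$

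Since $\Lambda\le\log N+\log^2N$, these values satisfy (3). We have $\Lambda'\asymp\Lambda$ and $\rho'\asymp r$. So $D'\le CD$ by (6), and $L'\le CD^{p_0}\Lambda$ by Lemma 3.

Next, $(r+r^2)/\sigma'^2=9\Lambda(1+1/r)\le C\Lambda M\le N$. Lemma 5, applied to $\hat g$, gives $g'$ with $\|g'\|_{K'}\le1$ and $|g'-\Pi\hat g|\le N^{-7}$ on $X$. By Lemma 1, $|\hat g-\tilde g|$ and $|\Pi\hat g-\Pi\tilde g|$ are at most $N^{-8}$ on $X$. Using $g'$ in (5), we deduce from (16) that $Q'\le Q+C(D^p+\omega)$. Lemma 6(iii) now yields

$$S'-S\le C(D^p+\omega)+CD^{p-1}\Lambda-cD^p\Lambda.$$

The first term is $o(D^p\Lambda)$. The second is at most half the third in absolute value once $D$ exceeds a constant $D_0$. ■

### Proof of Theorem 1

Fix any constant $D_1\ge D_0$. A configuration with $D<D_1$ has $M=1$ for large $N$, since otherwise $k\ge c\log N$. Its space $V$ then consists of polynomials of degree below $D_1$ in each variable. These form a fixed finite-dimensional space, at positive distance from $F$. By Lemma 6(iii), every competitive configuration therefore has $D\ge D_1$ and $p\ge p_0$.

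Let $S_0=2(J_{p_0}^*-J^\circ)$, which is at most $N^{1-\delta}$ by Lemma 6(i). Consider a configuration of order $p\ne p_0$. If it is not competitive, then $S\ge S_0+N^{1-\delta}$. If it is competitive, Proposition 1 gives $S\ge S_0+cD_1\log N$. Since $D_1$ is arbitrary, the theorem follows. ■

### Proof of Theorem 2

Fix constants $c_3,C_3>0$. Call a configuration *flat* if $\sigma\ge N^{c_3}$ and $\tau\le N^{C_3}$. Flat configurations are regular and have $D\le C$. For $p\ge p_0$, put

$$\beta_a=N\tau\alpha^{j_p(a)}\sigma^{-2|a|},\qquad Z=\min_{a:F_a\ne0}\beta_a.$$

We first show that, with high probability, all flat configurations satisfy

$$\frac{cN}{1+Z}-C(1+\omega)\le S-\sum_{a\in\mathcal M_p}\log(1+\beta_a)\le\frac{CN}{1+Z}+C(1+\omega). \tag{17}$$

Here the constants may depend on $c_3$ and $C_3$.

Choose a fixed integer $\bar d\ge\deg F$ with $c_3(\bar d+1)\ge C_3+3$. The terms with $|a|>\bar d$ contribute $O(1)$ to the sum in (17). In the expansion

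$$G_\sigma(x,z)=\sum_a\frac{2^{|a|}}{a!}\psi_a(x/\sigma)\psi_a(z/\sigma),$$

keep the terms with $|a|\le\bar d$, and replace each $\psi_a$ by its Taylor polynomial of degree $\bar d$. The error on the unit cube is $O(\sigma^{-\bar d-1})$. These Taylor polynomials form a fixed basis of the polynomials of degree at most $\bar d$. Hence the truncated kernel lies between two constant multiples of $\sum_{|a|\le\bar d}\sigma^{-2|a|}x^az^a$ in the positive semidefinite order.

The total weight of the windows containing $x^a$ lies between $\tau\alpha^{j_p(a)}$ and $n\tau\alpha^{j_p(a)}$. Thus $\mathbf K$ is within $O(N^{-2})$, in operator norm, of a matrix $\mathbf K_0$ with

$$c\,\Phi\operatorname{diag}(\beta_a)\Phi^T\preceq\mathbf K_0\preceq C\,\Phi\operatorname{diag}(\beta_a)\Phi^T,\qquad\Phi_{ta}=N^{-1/2}(u^t)^a.$$

The matrix $\Phi$ has a fixed number of columns, indexed by $a\in\mathcal M_p$ with $|a|\le\bar d$. By the law of large numbers, $cI\preceq\Phi^T\Phi\preceq CI$ with high probability. It follows that $L=\sum_a\log(1+\beta_a)+O(1)$ and

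$$\min_g\mathcal B(g)=\mathbf F^T(I+\mathbf K)^{-1}\mathbf F\asymp\sum_a\frac{NF_a^2}{1+\beta_a}\asymp\frac N{1+Z}.$$

Insert this in (15). Since $cN\le Q\le\|\mathbf y\|_N^2\le CN$, the first term of (4) is $Q-\|\mathbf e\|_N^2$ times a factor between two positive constants. This proves (17).

For the upper bound, let $(A,b,s)$ solve (7). Take $\tau=N^{A-1}$, $\alpha=N^{-b}/2$ and $\sigma^2=N^s$. This configuration is flat and has $Z\ge cN$. By (17), $S\le\kappa_p\log N+C(1+\omega)$.

For the lower bound, it suffices to consider configurations with $S\le(\kappa_p+1)\log N$. They are competitive, so Lemma 6 gives

$$S\ge cD^p\Lambda-C(D^p+\omega).$$

Hence $D\le C$ and $\Lambda\le C\log N$. By (6), these configurations are flat, with deterministic constants $c_3,C_3$.

If $Z>1$, the triple $(\log(N\tau),\log(1/\alpha),\log\sigma^2)/\log Z$ is feasible in (7). So in all cases $\sum_a\log(1+\beta_a)\ge\kappa_p(\log Z)_+$. By (17),

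$$S\ge\inf_{Z>0}\Big\{\kappa_p(\log Z)_++\frac{cN}{1+Z}\Big\}-C(1+\omega)\ge\kappa_p\log N-C(1+\omega).$$

This proves the expansion. Orders $p<p_0$ are not competitive, so the statement about $\hat p$ follows. ■

### Proof of Theorem 3

By Theorem 2, it suffices to identify the unique minimizer of $\kappa_p$.

*(a)* The terms of (7) for $1$, $x_1^2$ and $x_1,\dots,x_p$ add up to at least

$$A+(A-2s)+p(A-s)=(p+2)(A-s).$$

If $p\ge m$, this is at least $p+2$, and the point $(2,1,1)$ shows that $\kappa_p=p+2$.

If $p<m$, the constraint for $x_m$ gives $A-s\ge1+b$. Each of $x_{p+1},\dots,x_m$ contributes at least $1$, and $x_{m+1}$ contributes at least $1-b$. The objective is therefore at least

$$(p+2)(1+b)+(m-p)+1-b\ge m+3.$$

So $p=m$ is the unique minimizer.

For the other parts, define

$$\phi_p(t)=\sum_{a\in\{0,1,\dots\}^p}(t-|a|)_+.$$

This function is convex in $t$, nondecreasing in $t$ and $p$, and linear between integers. It equals $\binom{t+p}{p+1}$ at integers $t\ge0$, and

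$$\phi_{p+1}(t)=\sum_{i\ge0}\phi_p(t-i)=\phi_p(t)+\phi_{p+1}(t-1).$$

The monomials with $j_p(a)=j\ge1$ are the products of $x_{p+j}$ with a monomial in $x_{W_j}$. Dividing the variables of (7) by $s$ and using homogeneity, we find that $\kappa_p$ is the minimum of $\Gamma_p/\Delta_p$ over $b\ge0$ and $\Delta_p>0$, where

$$\Gamma_p(A,b)=\phi_p(A)+\sum_{j=1}^{n-p}\phi_p(A-1-jb),\qquad\Delta_p(A,b)=\min_{F_a\ne0}\{A-bj_p(a)-|a|\}. \tag{18}$$

In particular,

$$\kappa_p\ge\min_{A>d}\frac{\phi_p(A)}{A-d},\quad\text{with equality if }p\ge m. \tag{19}$$

Equality follows by taking $b$ large. The right side of (19) is strictly increasing in $p$. Below we write $q=p_0$.

*(b)* By (19), it suffices to show $\kappa_q>\kappa_{q+1}$. Write the optimizer for order $q$ as $(A+b,b)$. The monomial of degree $d$ containing $x_{q+1}$ gives $\Delta_q\le A-d$. Since $n-q\ge2$, convexity gives

$$\Gamma_q\ge\phi_q(A+b)+\phi_q(A-1)+\phi_q(A-1-b)\ge\chi(A):=\phi_q(A)+2\phi_q(A-1).$$

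Thus $\kappa_q\ge\min_{A>d}\chi(A)/(A-d)$.

At integers $A\ge q+3$ we have $qA\ge(q+1)^2\ge(q+1)d$. Therefore

$$\frac{\chi(A+1)}{\chi(A)}\ge1+\frac{q+1}A\ge1+\frac1{A-d}.$$

Between integers, $\chi(A)/(A-d)$ is monotone. Its minimum is thus attained in $(d,q+3]$.

The difference $\chi(A)-\phi_{q+1}(A)=\phi_q(A-1)-\phi_{q+1}(A-2)$ vanishes at $A=1$. At integers $A\ge2$ it equals

$$\binom{A+q-1}{q+1}\Big(1-\frac{A-2}{q+2}\Big).$$

It is therefore positive on $(1,q+3]$. By (19), $\kappa_q>\kappa_{q+1}$.

*(c)* Let $p=q+\ell$ with $\ell\ge1$. Let $(A,b)$ be optimal in (18) for order $p$, so that $A>d$. Put

$$b'=\min(b,2/\ell),\qquad A'=A+\ell b'.$$

Since $j_q\le j_p+\ell$, we have $\Delta_q(A',b')\ge\Delta_p(A,b)$. It remains to show $\Gamma_q(A',b')<\Gamma_p(A,b)$.

The $j$-th term of the sum in $\Gamma_q(A',b')$ is $\phi_q(A-1+(\ell-j)b')$. If $j>\ell$ and $b'=b$, it is at most the $(j-\ell)$-th term of the sum in $\Gamma_p(A,b)$. In all other cases it is at most $\phi_q(A+1-2j/\ell)$, and

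$$\sum_{j\ge1}\phi_q(A+1-2j/\ell)\le\frac\ell2\int_0^{A+1}\phi_q(t)\,dt\le\frac\ell2\phi_{q+1}(A+1).$$

The recursion for $\phi$ gives $\phi_p(A)\ge\phi_q(A)+\ell\phi_{q+1}(A-1)$. Hence

$$\Gamma_q(A',b')-\Gamma_p(A,b)\le\ell\Big[\phi_q(A+2)-\phi_q(A)+\tfrac12\phi_{q+1}(A+1)-\phi_{q+1}(A-1)\Big].$$

At an integer $A\ge4q+9$, the bracket divided by $\phi_{q+1}(A-1)$ equals

$$\frac{(q+1)(q+2)}{A(A-1)}\Big(2+\frac q{A+1}\Big)+\frac12\Big(1+\frac{q+2}A\Big)\Big(1+\frac{q+2}{A-1}\Big)-1\le\frac9{64}+\frac{25}{32}-1<0.$$

The bracket is linear between integers, so it is negative for all real $A\ge4q+9$. Thus $\kappa_q<\kappa_p$. ■

### Proof of Theorem 4

*(a)* Under the added constraint, (6) shows that $D\to\infty$ uniformly over configurations. The configuration of Lemma 6(i) satisfies the constraint, and Proposition 1 does not increase the width. The second paragraph of the proof of Theorem 1 therefore applies to every $F$.

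*(b)* The proofs of Lemmas 1–4 use only that $K$ is a sum of at most $n$ Gaussian kernels of a common width, each on $p$ coordinates, with largest weight $\tau$. They apply with $p=|W|$, for lagged or independent regressors. In the remaining arguments, replace $\mathcal A_p$ by the functions of $x_W$, replace $p_0$ by $|W_*|$, and take $\Pi=\mathbb E[\,\cdot\mid x_{W_*}]$.

Lemma 6(iii) then shows that competitive configurations have $W\supset W_*$. If the inclusion is strict, then $|W|>|W_*|$, so Proposition 1 applies. The proof of Theorem 1 settles the case in which $F$ is not a polynomial.

If $F$ is a polynomial of degree $d$, the proof of Theorem 2 applies with $j_p\equiv0$ and with the multi-indices supported in $W$. It gives the coefficient $\min_{A>d}\phi_{|W|}(A)/(A-d)$. This is strictly increasing in $|W|$, so $W_*$ is selected. ■
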